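\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vecd}{vecd}
\DeclareMathOperator{\vol}{vol}

\title{\bf Subspace Recovery for Robust and Differentially Private PCA:\\
A Proof by Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim and Jung (2025) bounded the subspace error of a differentially private
principal component analysis built on a generalized Kendall's tau matrix. Their
proof rests on a matrix Bernstein inequality for $U$-statistics, and hence on
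Lieb's concavity theorem. We give a short, self-contained proof of their bound.
A few steps of the power method produce a vector that changes little when two
randomly chosen observations are redrawn. One triangle inequality turns this
stability into a spectral norm bound for the sampling error. The argument works
on the $U$-statistic directly, with no trace inequality, symmetrization or
reduction to an independent sum. It gives explicit constants, needs no lower
bound on the sample size, and also covers contaminated data.
\end{abstract}

\section{Introduction}

Principal component analysis (PCA) is often applied to data that are both
sensitive and heavy-tailed. For bounded data, differential privacy can be
obtained by adding Gaussian noise to the sample covariance matrix
\citep{dwork2014}. To handle heavy tails, \citet{kim2025} add the noise to a
bounded $U$-statistic $\widehat K_g$, which combines the multivariate Kendall's
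tau studied by \citet{han2018} with the generalized spatial sign of
\citet{raymaekers2019}. Their main result, Theorem 3.2 of that paper, bounds the
error of the resulting principal subspace under an elliptical model without
moment assumptions.

The difficult part of the theorem is to bound $\widehat K_g-\Eb\widehat K_g$ in
spectral norm with the correct variance factor. Kim and Jung quote a Bernstein
inequality for matrix $U$-statistics from \citet{han2018}. It extends the
inequality of \citet{tropp2012}, which depends on Lieb's concavity theorem. We
know of no other published proof of the theorem, but lighter tools could be
substituted. \citet{oliveira2010} uses symmetrization and the Golden--Thompson
inequality, \citet{tropp2016} uses symmetrization and a matrix Khintchine
inequality, and \citet{mackey2014} use exchangeable pairs and a mean value trace
inequality. To apply their bounds for independent sums, one would first average
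over permutations as in \citet{hoeffding1963}. Each of these routes thus needs
one device for noncommutativity and another for the dependence between pairs.

In this paper, we give a \textit{proof by resampling} that needs neither device.
Suppose that a vector $f(S)$ computed from the sample $S$ changes little when two
random observations are redrawn. Then, by the triangle inequality, the sample and
population quadratic forms at $f(S)$ have nearly the same mean. The iterates of
the power method are stable in this sense, because after $p$ steps they are sums
of terms involving at most $2p$ observations each. Since about $\log d$ steps
detect the spectral norm in dimension $d$, the required bound follows.

The ingredients have precedents. Comparing sample and population averages by
replacing observations is the stability argument of learning theory
\citep{bousquet2002}. The closest work on random matrices is that of
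\citet{bandeira2026} and \citet{heidary2026}, who treat a random matrix as an
operator and estimate it on subspaces of low degree. The former obtain
Khintchine-type inequalities from operators on Fock spaces. The latter studies
sparse embeddings by splitting the operator into parts that raise, preserve and
lower the degree. We use the same restriction to low degree. Our contribution is
the resampling estimate \eqref{eq:key}, which bounds the restricted operator in
one step and is unaffected by the overlap between pairs. The other steps are
standard, and we prove them as well, so that no result from the papers above is
assumed.

Section \ref{sec:method} describes the estimator and bounds its two sources of
error. Section \ref{sec:theory} states the subspace bound and its extension to
contaminated data. The proofs are collected in Appendix \ref{app}.

\subsection{Notation}

Throughout, $n\ge2$ and $1\le m<d$. The symbol $\|\cdot\|_2$ is the Euclidean
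norm of a vector or the spectral norm of a matrix, and
$\mathbf e_1,\dots,\mathbf e_d$ is the standard basis of $\Rb^d$. The map $\vecd$
lists the diagonal entries of a symmetric matrix, followed by $\sqrt2$ times the
entries above the diagonal. It is an isometry from the Frobenius norm to the
Euclidean norm. If $V$ and $U$ are $d\times m$ matrices with orthonormal columns,
$\Theta(V,U)$ is the largest principal angle between their column spaces; its
cosine is the smallest singular value of $U^\top V$.

\section{The estimator and its errors}\label{sec:method}

\subsection{Generalized Kendall's tau and private PCA}

Let $\xi:(0,\infty)\to(0,\infty)$ be bounded and measurable. Put
$g(t)=\xi(\|t\|_2)\,t/\|t\|_2$ and $g(0)=0$, and write
$\|g\|_\infty=\sup_t\|g(t)\|_2$. For an i.i.d.\ sample $S=(X_1,\dots,X_n)$ in
$\Rb^d$, set
\[
Y_{ij}=g\Big(\frac{X_j-X_i}{\sqrt2}\Big),\qquad
\widehat K_g(S)=\binom n2^{-1}\sum_{i<j}Y_{ij}Y_{ij}^\top,\qquad
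K_g=\Eb\,Y_{12}Y_{12}^\top .
\]
The eigenvalues of $K_g$ are $\phi_1\ge\dots\ge\phi_d\ge0$.

For privacy parameters $\varepsilon>0$ and $\delta\in(0,1)$, let
$G=\vecd^{-1}(\zeta)$, where $\zeta\sim N(0,\sigma^2I_{d(d+1)/2})$ is independent
of $S$ and
\[
\sigma=\frac{4\|g\|_\infty^2\sqrt{2\log(1.25/\delta)}}{n\varepsilon}.
\]
The estimator of \citet{kim2025} is the matrix $\widetilde V_{g,m}(S)$ of the $m$
leading orthonormal eigenvectors of $\widehat K_g(S)+G$.

\subsection{Sampling error}

Let $\Hc_k$ be the linear span of the bounded measurable functions
$f:(\Rb^d)^n\to\Rb^d$ that depend on at most $k$ of their $n$ arguments. Choose
$(I,J)$ uniformly among the pairs $i<j$, independently of $S$. Let $S'$ be the
sample obtained from $S$ by replacing $X_I$ and $X_J$ with fresh independent
copies.

\begin{lem}\label{lem:stable}
For every $f\in\Hc_k$,
\[
\Eb\|f(S)-f(S')\|_2^2\le\frac{4k}{n}\,\Eb\|f(S)\|_2^2 .
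\]
\end{lem}

This is the familiar fact that total influence is bounded by degree
\citep[Chapter 8]{odonnell2014}, stated for pairs. It comes from the orthogonal
decomposition of \citet{hoeffding1948} and \citet{efron1981}. We use it through
the observation that the single vector $Y=Y_{IJ}$ represents both Kendall's tau
matrices:
\begin{equation}\label{eq:two}
\Eb[YY^\top\mid S]=\widehat K_g(S),\qquad \Eb[YY^\top\mid S']=K_g .
\end{equation}
The first identity is the definition of $\widehat K_g$. The second holds because,
given $(I,J)$, the discarded observations $X_I$ and $X_J$ are independent of
$S'$.

\begin{prop}\label{prop:sampling}
Let $p\ge1$ be an integer, and put $\eta=\|g\|_\infty\sqrt{8p/n}$ and
$\rho=2\eta\sqrt{\phi_1}+\eta^2$. Then
\[
\Eb\|\widehat K_g(S)-K_g\|_2^{2p}\le d\,\rho^{2p}.
\]
\end{prop}

Proposition \ref{prop:sampling} takes the place of the matrix Bernstein
inequality. It holds for every distribution of the observations.

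\subsection{Privacy noise}

\begin{lem}\label{lem:noise}
For every $t>0$, we have $\Pb\big(\|G\|_2>4\sigma\sqrt{2d+t}\,\big)\le e^{-t}$.
\end{lem}

Bounds of this type are usually proved with a net
\citep[Section 4.4]{vershynin2018}. We use an integral form of that volume
argument, in the spirit of the smoothing in \citet{zhivotovskiy2024}.

\section{Statistical efficiency and robustness}\label{sec:theory}

\subsection{Model}

From now on, the observations follow $\mathrm{EC}_d(\mu,\Sigma,\omega)$. This is
the law of $\mu+\Sigma^{1/2}Z$, where $Z$ has density $\omega(\|z\|_2)$. We
assume that $\omega$ is nonincreasing. Write $\Sigma=U\Lambda U^\top$ with $U$
orthogonal, $\Lambda=\diag(\lambda_1,\dots,\lambda_d)$ and
$\lambda_1\ge\dots\ge\lambda_d>0$. The target is the span of $U_m$, the first $m$
columns of $U$. The model enters only through the next fact.

\begin{prop}\label{prop:model}
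Under this model, $K_g=U\diag(\phi_1,\dots,\phi_d)U^\top$.
\end{prop}

\citet[Proposition 1]{raymaekers2019} prove the corresponding statement for one
centered observation. To pass to a difference of two observations, one must check
that its density is again radially nonincreasing. This is a simple case of a
theorem of \citet{anderson1955}, and we include the verification.

\subsection{Error bound for subspace recovery}

We assume $\phi_m>\phi_{m+1}$, since otherwise the bounds below are infinite.

\begin{thm}\label{thm:main}
Let $S$ be a random sample of size $n\ge2$ from
$\mathrm{EC}_d(\mu,\Sigma,\omega)$ with nonincreasing $\omega$, and let
$\beta\in(0,1)$. With probability at least $1-\beta$ over $S$ and $G$,
\begin{equation}\label{eq:main}
\sin\Theta\big(\widetilde V_{g,m}(S),U_m\big)\le
\frac{8\sigma\sqrt{2d+\log(2/\beta)}
      +48\|g\|_\infty\sqrt{\phi_1\log(2d/\beta)/n}}{\phi_m-\phi_{m+1}} .
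\end{equation}
\end{thm}

Theorem 3.2 of \citet{kim2025} assumes
$n\ge\frac{16}{3}(\|g\|_\infty^2/\phi_1+1)\log(2d/\beta)$ and bounds the same
error by a constant multiple of
\[
u_{g,m}=\frac{\phi_1}{\phi_m-\phi_{m+1}}
\left(\frac{\|g\|_\infty^2}{\phi_1}\,
\frac{\big(\sqrt d+\sqrt{\log(1/\beta)}\big)\sqrt{\log(1/\delta)}}{n\varepsilon}
+\sqrt{\frac{\|g\|_\infty^2\log(d/\beta)}{\phi_1\,n}}\right).
\]
To recover that form, substitute the value of $\sigma$ and use
$2d+\log(2/\beta)\le3d+\log(1/\beta)$ and $\log(2d/\beta)\le2\log(d/\beta)$. For
$\delta\le0.8$ we also have $\log(1.25/\delta)\le2\log(1/\delta)$, and the right
side of \eqref{eq:main} is then at most $111\,u_{g,m}$.

\begin{remark}\label{rem:delta}
For $\delta$ near $1$, the factor $\log(1/\delta)$ in $u_{g,m}$ has to be read as
$\log(1.25/\delta)$, which is also what the original proof yields. With this
reading, \eqref{eq:main} gives the original bound for every $\delta\in(0,1)$.
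Without it, no absolute constant works. Indeed, take $d=2$, $m=1$ and
$\delta=\exp(-\varepsilon^4)$, and let $\varepsilon\to0$ with $n$ large and fixed.
Then $u_{g,m}$ tends to a limit of order $n^{-1/2}$, whereas $\sigma\to\infty$
and the estimated line becomes uniformly distributed.
\end{remark}

\subsection{Robustness against data corruption}

\begin{cor}\label{cor:corrupt}
In the setting of Theorem \ref{thm:main}, let $r$ be the right side of
\eqref{eq:main}. With probability at least $1-\beta$, for every $\alpha\in[0,1)$
and every dataset $S_\alpha$ that differs from $S$ in at most $\alpha n$ records,
\[
\sin\Theta\big(\widetilde V_{g,m}(S_\alpha),U_m\big)\le
r+\frac{4\alpha\|g\|_\infty^2}{\phi_m-\phi_{m+1}} .
\]
Here the same noise matrix $G$ is used for all $S_\alpha$.
\end{cor}

With the convention of Remark \ref{rem:delta}, this contains the contamination
bound in Theorem 3.4 of \citet{kim2025}.

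\appendix
\section{Proofs}\label{app}

For functions of the sample, write $\langle f,h\rangle=\Eb[f(S)^\top h(S)]$ and
$\|f\|_{L^2}^2=\langle f,f\rangle$. Put $A=\widehat K_g(S)-K_g$.

\subsubsection*{Proof of Lemma \ref{lem:stable}}
\begin{proof}
Let $E_i$ integrate out $X_i$. These operators are commuting orthogonal
projections on $L^2$, so $f$ is the orthogonal sum of the functions
\[
f_T=\prod_{i\in T}(1-E_i)\prod_{i\notin T}E_i\,f,\qquad T\subset\{1,\dots,n\}.
\]
Since $1-E_i$ annihilates any function that does not depend on $X_i$, we have
$f_T=0$ when $|T|>k$. Given $(I,J)=(i,j)$ and the other $n-2$ observations,
$f(S)$ and $f(S')$ are i.i.d.\ with mean $E_iE_jf$. Moreover, $f-E_iE_jf$ is the
sum of those $f_T$ for which $T$ meets $\{i,j\}$. Hence
\[
\Eb\|f(S)-f(S')\|_2^2
=2\sum_{|T|\le k}\Pb\big(T\cap\{I,J\}\ne\emptyset\big)\,\|f_T\|_{L^2}^2
\le2\cdot\frac{2k}{n}\,\|f\|_{L^2}^2 .\qedhere
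\]
\end{proof}

\subsubsection*{Proof of Proposition \ref{prop:sampling}}
\begin{proof}
Take $f\in\Hc_{2p}$ with $\|f\|_{L^2}=1$. Let $a$ and $b$ be the $L^2$ norms of
the real random variables $Y^\top f(S)$ and $Y^\top f(S')$. Since $S'$ has the
same law as $S$, \eqref{eq:two} gives $a^2=\langle f,\widehat K_gf\rangle$ and
$b^2=\langle f,K_gf\rangle\le\phi_1$. By the triangle inequality and Lemma
\ref{lem:stable},
\begin{equation}\label{eq:key}
|a-b|\le\|g\|_\infty\big(\Eb\|f(S)-f(S')\|_2^2\big)^{1/2}\le\eta .
\end{equation}
Therefore $|\langle f,Af\rangle|=|a^2-b^2|\le\eta(2b+\eta)\le\rho$.

Because $A$ is symmetric, any $f,h\in\Hc_{2p}$ of unit norm satisfy
\begin{align*}
4\langle h,Af\rangle
&=\langle h+f,A(h+f)\rangle-\langle h-f,A(h-f)\rangle\\
&\le\rho\big(\|h+f\|_{L^2}^2+\|h-f\|_{L^2}^2\big)=4\rho .
\end{align*}
Each term of $A$ involves at most two observations, so multiplication by $A$ maps
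$\Hc_k$ into $\Hc_{k+2}$. For $f\in\Hc_{2p-2}$ we may thus take $h$ proportional
to $Af$, which shows that $\|Af\|_{L^2}\le\rho\|f\|_{L^2}$. Apply this $p$ times,
starting from the constant function $\mathbf e_\ell\in\Hc_0$, to get
$\|A^p\mathbf e_\ell\|_{L^2}\le\rho^p$. The spectral norm is at most the
Frobenius norm, so
\[
\Eb\|A\|_2^{2p}=\Eb\|A^p\|_2^2
\le\sum_{\ell=1}^d\Eb\|A^p\mathbf e_\ell\|_2^2\le d\,\rho^{2p}.\qedhere
\]
\end{proof}

\subsubsection*{Proof of Lemma \ref{lem:noise}}
\begin{proof}
For $u,w$ in the unit ball,
$w^\top Gu=\zeta^\top\vecd\big((uw^\top+wu^\top)/2\big)$ has variance at most
$\sigma^2$. Thus $Gu$ is a centered Gaussian vector with covariance at most
$\sigma^2I_d$, and
\[
\Eb\exp\big(\|Gu\|_2^2/(4\sigma^2)\big)\le2^{d/2}.
\]
Average this inequality over $u$ in the unit ball. If $v$ is a unit eigenvector
of $G$ with eigenvalue $\pm\|G\|_2$, then $\|Gu\|_2\ge|v^\top Gu|\ge\|G\|_2/2$ on
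the ball with center $3v/4$ and radius $1/4$. That ball occupies a fraction
$4^{-d}$ of the unit ball. Hence
\[
\Eb\exp\big(\|G\|_2^2/(16\sigma^2)\big)\le4^d\,2^{d/2}\le e^{2d},
\]
and Markov's inequality gives the claim.
\end{proof}

\subsubsection*{Proof of Proposition \ref{prop:model}}
\begin{proof}
Since $g(Qt)=Qg(t)$ for orthogonal $Q$, we may assume $U=I_d$. The level sets
$B_s=\{z:\omega(\|z\|_2)>s\}$ are centered balls, possibly empty. The difference
of two independent copies of $Z$ has density
\[
x\mapsto\int\omega(\|z\|_2)\,\omega(\|z-x\|_2)\,dz
=\int_0^\infty\!\!\int_0^\infty\vol\big(B_s\cap(x+B_t)\big)\,ds\,dt .
\]
This is a nonincreasing function of $\|x\|_2$, because each line parallel to $x$
cuts the two balls in intervals of fixed lengths whose midpoints are $\|x\|_2$
apart. So the density $q(w)$ of $(X_2-X_1)/\sqrt2$ is a nonincreasing function of
$w^\top\Lambda^{-1}w$.

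Changing the sign of one coordinate preserves $q$, so $K_g$ is diagonal. For
$i<j$, let $\tau$ exchange coordinates $i$ and $j$. Pairing $w$ with $\tau w$
gives
\[
(K_g)_{ii}-(K_g)_{jj}
=\int_{|w_i|>|w_j|}\big(g_i(w)^2-g_j(w)^2\big)\big(q(w)-q(\tau w)\big)\,dw .
\]
The first factor is nonnegative because $g(w)$ is a multiple of $w$. The second
is nonnegative because $\tau$ increases $w^\top\Lambda^{-1}w$ by
$(w_i^2-w_j^2)(\lambda_j^{-1}-\lambda_i^{-1})\ge0$. The diagonal of $K_g$ is
therefore nonincreasing.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:main}}
\begin{proof}
We first derive the usual perturbation bound \citep{davis1970,yu2015}. Let $M$ be
symmetric and put $s=\|M-K_g\|_2$. Write $MV=VD$, where $V$ holds $m$ leading
orthonormal eigenvectors of $M$ and $D$ is diagonal. By the min--max principle,
the diagonal entries of $D$ are at least $\phi_m-s$. Let $U_\perp$ be the last
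$d-m$ columns of $U$ and let $B=U_\perp^\top V$, so that
$\|B\|_2=\sin\Theta(V,U_m)\le1$. By Proposition \ref{prop:model},
\[
BD=\diag(\phi_{m+1},\dots,\phi_d)\,B+U_\perp^\top(M-K_g)V .
\]
Hence $(\phi_m-s)\|B\|_2\le\|BD\|_2\le\phi_{m+1}\|B\|_2+s$, and so
\begin{equation}\label{eq:dk}
(\phi_m-\phi_{m+1})\sin\Theta(V,U_m)\le2\|M-K_g\|_2 .
\end{equation}

Now take $p=\lceil\frac12\log(2d/\beta)\rceil$ in Proposition
\ref{prop:sampling}. Since $\log(2d/\beta)>1$, we have $p\le\log(2d/\beta)$, and
therefore
\begin{equation}\label{eq:const}
6e\,\eta\sqrt{\phi_1}\le48\|g\|_\infty\sqrt{\phi_1\log(2d/\beta)/n}.
\end{equation}
If $\eta>\sqrt{\phi_1}$, this shows that the right side of \eqref{eq:main}
exceeds $1$, and there is nothing to prove. Otherwise
$\rho\le3\eta\sqrt{\phi_1}$. Markov's inequality gives
$\Pb(\|A\|_2>e\rho)\le de^{-2p}\le\beta/2$. Together with Lemma \ref{lem:noise}
for $t=\log(2/\beta)$, this shows that, with probability at least $1-\beta$,
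\begin{equation}\label{eq:event}
\|A+G\|_2\le3e\,\eta\sqrt{\phi_1}+4\sigma\sqrt{2d+\log(2/\beta)} .
\end{equation}
Apply \eqref{eq:dk} to $M=\widehat K_g(S)+G$ and use \eqref{eq:const}.
\end{proof}

\subsubsection*{Proof of Corollary \ref{cor:corrupt}}
\begin{proof}
As above, we may assume $\eta\le\sqrt{\phi_1}$. At most a fraction $2\alpha$ of
the pairs contain an altered record. Each such term of $\widehat K_g$ changes by
at most $\|g\|_\infty^2$ in spectral norm, since its old and new values both lie
between $0$ and $\|g\|_\infty^2I_d$. Thus
$\|\widehat K_g(S_\alpha)-\widehat K_g(S)\|_2\le2\alpha\|g\|_\infty^2$. On the
event \eqref{eq:event}, apply \eqref{eq:dk} to $M=\widehat K_g(S_\alpha)+G$ and
use \eqref{eq:const}.
\end{proof}

\end{document}
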